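\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,algorithmic,algorithm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\cK}{\mathcal K}

\title{Optimal Displacement in Ranking from Missing and Corrupted Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately $n$ items can be ranked when each pair is compared with probability $q$ and each comparison is correct with probability $p>1/2$. We first prove, in a stronger form, a conjecture of Fogel, d'Aspremont and Vojnovic: their spectral algorithm SerialRank needs order $n\log n$ comparisons, instead of $n^{3/2}\log^4n$, to place every item within a small fraction of $n$ of its rank. We then describe a parameter-free algorithm, running in time $O(n^2)$, whose error on each item has an exponential tail at scale $1/(q(2p-1)^2)$. It reaches the optimal order for both maximum displacement and expected Kendall distance. Finally, we identify the leading constant. Let $I=-\log(1-q(\sqrt p-\sqrt{1-p})^2)$. If $I$ is bounded and at least $(\log n)/n$, the smallest achievable maximum displacement is $(1+o(1))\log n/(2I)$, and it is attained in time $O(n^3)$.
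\end{abstract}

\maketitle

\section{Introduction}
We consider the task of recovering a total order on $n$ items from comparisons that are both incomplete and noisy. Each pair is compared at most once, with probability $q$, and the outcome agrees with the order with probability $p>1/2$. Exact recovery is then usually impossible, and a natural goal is to control the \emph{maximum displacement}, i.e.\ the largest difference between the estimated and the true rank of an item. We write $\gamma=2p-1$ and $L=1/(q\gamma^2)$.

Spectral and scoring methods form a first line of work. \citet{FdV16} introduced SerialRank, which sorts the Fiedler vector of a similarity matrix built from the comparisons. Their main theorem bounds its maximum displacement by $c\mu n$ when $q>\log^4n/(\mu^2\gamma^4\sqrt n)$, and they conjecture that $\sqrt n$ can be replaced by $n$. They also ask for guarantees on hierarchical ranking schemes. For the point score method, \citet{WJJ13} had obtained displacement $\mu n$ from order $n\log n/\mu^2$ comparisons. Entrywise bounds at sample size $n\log n$ are known for other spectral algorithms in other models: see \citet{CFMW19} for the Bradley-Terry-Luce model, and \citet{ZL23}, who improve on \citet{dCT21}, for noisy score differences.

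A second line of work, known as noisy sorting, seeks much smaller errors. For $q=1$ and fixed $p$, \citet{BM08} obtain maximum displacement $O(\log n)$ and total displacement $O(n)$ in time $n^{O(\gamma^{-4})}$. \citet{GLLP25} reach the same orders in time $O(n\log n)$ when $p>3/4$, and prove that these orders are optimal. \citet{KSY24} show that for $q=1$ the Kendall distance can be made $o(n^2)$ exactly when $\gamma\sqrt n\to\infty$. The work closest to ours is that of \citet{MWR18}. They show that the minimax Kendall distance has order $n\min(L,n)$, using an estimator that is not efficiently computable. They also analyze an efficient multistage algorithm, when $\gamma$ is bounded below and $N$ pairs are drawn with replacement. With $N/n^2$ in the role of $q$, their bounds are $O(L\log n\log\log n)$ for the maximum displacement and $O(nL\log n\log\log n)$ for the Kendall distance. Their analysis of this algorithm covers neither vanishing $\gamma$ nor the model studied here.

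We make three contributions. First, we bound the maximum displacement of SerialRank by $O(\sqrt{nL\log n})$, which settles the conjecture of \citet{FdV16}. Second, we give a hierarchical algorithm with maximum displacement $O(L\log n)$ and expected Kendall distance $O(nL)$, for all $p$ and $q$ and without knowing either. This closes the gap between efficient and optimal estimation in this model. Third, we find the optimal maximum displacement up to a factor $1+o(1)$, and attain it in polynomial time. To our knowledge this constant was not known even for $q=1$ and fixed $p$.

Section~\ref{s:results} sets up the model and states the results. Section~\ref{s:spectral} deals with SerialRank and Section~\ref{s:split} with the hierarchical algorithm. Section~\ref{s:sharp} refines the latter to reach the optimal constant, and Section~\ref{s:lower} contains the lower bounds. The standard inequalities we use are stated in the Appendix.

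\section{Comparisons \& Displacement}\label{s:results}
Let $\pi_i\in\{1,\ldots,n\}$ be the true rank of item $i$, with $n\ge2$, and let $q\in(0,1]$, $p\in(1/2,1]$. Let $Z$ take the values $1,-1,0$ with probabilities $qp$, $q(1-p)$, $1-q$. We observe a skew-symmetric matrix $Y$ whose entries above the diagonal are independent, with $Y_{ij}$ distributed as $\sign(\pi_i-\pi_j)Z$. Set
\[
\gamma=2p-1,\qquad \beta=\Expect Z=q\gamma,\qquad L=\frac1{q\gamma^2},\qquad I=-\log\Big(1-q\big(\sqrt p-\sqrt{1-p}\big)^2\Big).
\]
Since $1-e^{-I}=q(1-\sqrt{1-\gamma^2})$ lies between $q\gamma^2/2$ and $q\gamma^2$, for finite $I$ we have
\begin{equation}\label{eq:IL}
\frac I{1+I}\le\frac1L\le2I .
\end{equation}

\textbf{Notations.} The letter $c$ denotes positive absolute constants that may change at each occurrence. The point score of item $i$ is $w_i=\sum_jY_{ij}$. Sorting is in increasing order, and ties are broken by any fixed rule. In the proofs of upper bounds we label the items so that $\pi_i=i$. Any ranking $\sigma$ then satisfies
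\begin{equation}\label{eq:inv}
\sigma_i-i=\#\{j>i:\sigma_j<\sigma_i\}-\#\{j<i:\sigma_j>\sigma_i\},
\end{equation}
and we say that the items counted here are \emph{inverted} with $i$. The Kendall distance is the number of inverted pairs. It lies between $\|\sigma-\pi\|_1/2$ and $\|\sigma-\pi\|_1$ \citep{DG77}.

\subsection{Results}
The first result concerns the normalized version of SerialRank analyzed in \citep[\S5]{FdV16}, which we recall in Section~\ref{s:spectral}.

\begin{theorem}\label{th:serial}
With probability at least $1-2/n$, the ranking $\tilde\pi$ returned by SerialRank satisfies
\[
\|\tilde\pi-\pi\|_\infty\le c\sqrt{nL\log n}.
\]
In particular, the bound $\|\tilde\pi-\pi\|_\infty\le c\mu n$ holds as soon as $q\ge\log n/(\mu^2(2p-1)^2n)$.
\end{theorem}

The second result replaces $\mu^2$ by $\mu$ in this sampling condition, and controls each item separately.

\begin{theorem}\label{th:split}
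SplitRank (Algorithm~\ref{alg:split}) takes only $Y$ as input and runs in time $O(n^2)$. There is an absolute constant $c_0$ such that, for all $n,p,q$ and $\pi$, its output $\hat\pi$ satisfies
\[
\Prob(|\hat\pi_i-\pi_i|\ge x)\le2\exp\Big(-\frac{x}{c_0L}\Big)\qquad\text{for every item $i$ and every $x\ge0$.}
\]
Hence $\|\hat\pi-\pi\|_\infty\le2c_0L\log n$ with probability at least $1-2/n$, and $\Expect\|\hat\pi-\pi\|_1\le2c_0nL$.
\end{theorem}

For bounded $I$, we show in Section~\ref{s:lower} that the scale $L$ of this tail cannot be improved. Our main result gives the exact asymptotics of the maximum displacement.

\begin{theorem}\label{th:sharp}
Fix $I_0>0$ and $\eta\in(0,1)$. Let $p$, $q$ and an integer $\Delta\ge0$ depend on $n$, with $I\le I_0$, and set
\[
\Delta^*=\frac{\log n}{2I}.
\]
\begin{enumerate}
\item[(i)] Suppose $(1+\eta)\Delta^*\le\Delta\le n$. CenterRank (Algorithm~\ref{alg:center}) takes only $Y$ and $\Delta$ as input and runs in time $O(n^3)$. For every $\pi$, its output satisfies $\|\hat\pi-\pi\|_\infty\le(1+\eta)\Delta$ with probability $1-o(1)$.
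\item[(ii)] Suppose $\Delta\le(1-\eta)\min(\Delta^*,n/2)$ and $\pi$ is uniformly random. Then every estimator $\hat\pi$, even one that knows $p$ and $q$, satisfies $\Prob(\|\hat\pi-\pi\|_\infty\le\Delta)=o(1)$.
\end{enumerate}
\end{theorem}

For example, fix $\mu\in(0,1/2)$ and suppose $q(\sqrt p-\sqrt{1-p})^2=\alpha(\log n)/n$ for a constant $\alpha$. Maximum displacement $\mu n$ is then achievable in polynomial time if $\alpha>1/(2\mu)$, and is not achievable at all if $\alpha<1/(2\mu)$. At the other extreme, for $q=1$ and fixed $p<1$, the optimal maximum displacement is $(1+o(1))\log n/\log\frac1{4p(1-p)}$.

\textbf{Limitations.} As in \citep{FdV16}, all pairs share the same $p$ and $q$. Several noisy sorting results, including the minimax upper bound of \citet{MWR18}, allow the error probability to vary across pairs, and ours do not. Theorem~\ref{th:sharp} leaves out the regime where $p$ and $q$ both tend to one. The absolute constants are large, and we make no claim about empirical performance.

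\section{Entrywise Perturbation Analysis}\label{s:spectral}
In this section we prove Theorem~\ref{th:serial}. Let $K_{ij}=\sign(i-j)$, and write the rescaled observations as $H=Y/\beta=K+E$. SerialRank uses the comparison matrix $\Id+H$, which has unit diagonal, to form
\[
\tilde S=(\Id+H)(\Id+H)^T+n\ones\ones^T=\Id-H^2+n\ones\ones^T,\qquad\tilde D=\diag(\tilde S\ones).
\]
The Fiedler vector $\tilde f$ is a unit eigenvector of $\tilde D^{-1}\tilde S$ for its second largest eigenvalue $\tilde\theta$. The algorithm sorts $\tilde f$ or $-\tilde f$, whichever contradicts fewer comparisons. We write $S,D,f$ for the same objects with $K$ in place of $H$.

Set $\varepsilon=\sqrt{L\log n/n}$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise any ranking satisfies the theorem.

\subsection{Sketch of the proof}
The difficulty is that $\tilde f$ depends on every row of $E$. We handle it with the leave-one-out technique \citep{ZB18,CFMW19,AFWZ20,ZL23}. Because $\tilde S$ is quadratic in the data, we have to follow $\tilde f$ and $H\tilde f$ together.
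\begin{itemize}
\item \textbf{Step 1.} Bound the eigengap of the noiseless problem.
\item \textbf{Step 2.} Bound the perturbations of $S$ and $D$, and the effect of removing the noise on one item.
\item \textbf{Step 3.} Deduce that $\|\tilde f-f\|_\infty\le c\varepsilon/\sqrt n$.
\item \textbf{Step 4.} Convert this into a bound on the ranking.
\end{itemize}

\subsection{Step 1: The eigengap}
We take from \citep[\S2 and \S5]{FdV16} the identities
\[
S_{ij}=2(n-|i-j|),\qquad D_{ii}=n(n-1)+2i(n-i+1),\qquad Sf=\tfrac13Df,\qquad f_i=\frac{i-(n+1)/2}{\sqrt{(n^3-n)/12}}.
\]
They give $n^2\le D_{ii}\le2n^2$, $\|S\|_2\le2n^2$ and $\|f\|_\infty\le2/\sqrt n$.

\begin{lemma}\label{lem:gap}
The eigenvalues $1$ and $1/3$ of $D^{-1}S$ are simple, and all others lie in $[0,2/9]$.
\end{lemma}
\begin{proof}
Let $x_i=(i-\frac12)/n$ and $y_i=x_i(1-x_i)\in[0,\frac14]$. Then $D_{ii}=n^2(1+2y_i)+\frac12$, and the $y_i$ have average $\frac16+\frac1{12n^2}$. By convexity, $1/(\frac12+y)\le2-\frac83y$ on $[0,\frac14]$, so the trace of $D^{-1}S$ is at most $2-\frac49=\frac{14}9$. Since $S$ is positive semidefinite, all eigenvalues are nonnegative. After removing $1$ and $\frac13$, their sum is at most $\frac29$.
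\end{proof}

\subsection{Step 2: Bounding matrix perturbations}
Let $E_i$ be row $i$ of $E$, and let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Define $S^{(i)},D^{(i)},\theta^{(i)},f^{(i)}$ from $H^{(i)}=K+E^{(i)}$ as above, with $f^{(i)}=0$ if $D^{(i)}$ is not positive definite. All of these are independent of $E_i$.

The entries of $E$ are centered, have variance at most $L$, and are bounded by $2L$. Note that $\sqrt{nL\log n}+L\log n\le2n\varepsilon$. The scalar and matrix Bernstein inequalities and a union bound therefore show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:event}
\|E\|_2\le cn\varepsilon\qquad\text{and}\qquad|E_iv|\le cn\varepsilon\|v\|_\infty
\end{equation}
for every $i$ and every $v$ among $\ones$, $H^{(i)}\ones$, $f^{(i)}$, $H^{(i)}f^{(i)}$ and the columns of $K$. We work on this event until the end of Step 3. It implies $\|E_i\|_2,\|E^{(i)}\|_2\le cn\varepsilon$ and $\|H\|_2,\|H^{(i)}\|_2\le2n$.

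\begin{lemma}\label{lem:pert}
For every $i$ and for $v\in\{\ones,f^{(i)}\}$,
\begin{equation}\label{eq:loo}
\|(H-H^{(i)})v\|_2\le cn\varepsilon\|v\|_\infty,\qquad
\|(\tilde S-S^{(i)})v\|_2\le cn^2\varepsilon\Big(\|v\|_\infty+\frac{\|H^{(i)}v\|_\infty}n\Big).
\end{equation}
For every $i$ and every vector $v$,
\begin{equation}\label{eq:row}
|((\tilde S-S)v)_i|\le cn^2\varepsilon\|v\|_\infty+|E_iHv|.
\end{equation}
Moreover, $\|(\tilde S-S^{(i)})\ones\|_2$ and the operator norms of $\tilde S-S$, $S^{(i)}-S$, $\tilde D-D$ and $D^{(i)}-D$ are at most $cn^2\varepsilon$.
\end{lemma}
\begin{proof}
The matrix $G=H-H^{(i)}$ is supported on row and column $i$, so $\|Gv\|_2\le|E_iv|+\|E_i\|_2|v_i|$. This is at most $cn\varepsilon\|v\|_\infty$ for each vector listed after~\eqref{eq:event}. Since $\tilde S-S^{(i)}=-HG-GH^{(i)}$, we get~\eqref{eq:loo}.

Next, $\tilde S-S=-KE-EH$, and the entries of $KE=(EK)^T$ are at most $cn\varepsilon$ in absolute value by~\eqref{eq:event}. This gives~\eqref{eq:row}. The same identity bounds $\|\tilde S-S\|_2$, and its analogue for $E^{(i)}$ bounds $\|S^{(i)}-S\|_2$.

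Finally, $\|H^{(i)}\ones\|_\infty\le\|H\ones\|_\infty+\|G\ones\|_2\le3n$. By~\eqref{eq:loo}, $\|\tilde D-D^{(i)}\|_2\le\|(\tilde S-S^{(i)})\ones\|_2\le cn^2\varepsilon$. Also $|E_iH\ones|\le|E_iH^{(i)}\ones|+\|E_i\|_2\|G\ones\|_2\le cn^2\varepsilon$, so~\eqref{eq:row} with $v=\ones$ bounds $\|\tilde D-D\|_2$.
\end{proof}

\subsection{Step 3: Bounding $\|\tilde f-f\|_\infty$}
\begin{lemma}\label{lem:linf}
For a suitable sign of $\tilde f$, we have $\|\tilde f-f\|_\infty\le c\varepsilon/\sqrt n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pert}, the diagonal entries of $\tilde D$ and $D^{(i)}$ lie in $[n^2/2,3n^2]$. Moreover, the symmetric matrix $\tilde D^{-1/2}\tilde S\tilde D^{-1/2}$ and its leave-one-out versions are within $c\varepsilon$ of $D^{-1/2}SD^{-1/2}$ in operator norm. By Weyl's inequality and Lemma~\ref{lem:gap}, $\tilde\theta$ and $\theta^{(i)}$ are within $c\varepsilon$ of $1/3$, and every other eigenvalue of $\tilde D^{-1}\tilde S$ is at distance at least $1/10$ from both $1/3$ and $\theta^{(i)}$.

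Let $\theta\in\{1/3,\theta^{(i)}\}$ and let $g$ be a unit vector. Write $g=\alpha\tilde f+z$ with $z^T\tilde D\tilde f=0$. Expanding $\tilde D^{1/2}g$ in eigenvectors of $\tilde D^{-1/2}\tilde S\tilde D^{-1/2}$ gives $\|\tilde D^{1/2}z\|_2\le10\|\tilde D^{-1/2}(\tilde S-\theta\tilde D)g\|_2$. Since $\big||\alpha|-1\big|\le\|z\|_2$, we get
\begin{equation}\label{eq:res}
\min_\pm\|\tilde f\pm g\|_2\le cn^{-2}\|(\tilde S-\theta\tilde D)g\|_2 .
\end{equation}
Taking $g=f$ and $\theta=1/3$, we can fix the sign of $\tilde f$ so that $\|\tilde f-f\|_2\le c\varepsilon$.

Now let $m=\|\tilde f\|_\infty+\|H\tilde f\|_\infty/n$ and $m_i=\|f^{(i)}\|_\infty+\|H^{(i)}f^{(i)}\|_\infty/n$. We have
\[
(\tilde S-\theta^{(i)}\tilde D)f^{(i)}=(\tilde S-S^{(i)})f^{(i)}-\theta^{(i)}(\tilde D-D^{(i)})f^{(i)},
\]
and $\|(\tilde D-D^{(i)})f^{(i)}\|_2\le\|(\tilde S-S^{(i)})\ones\|_2\|f^{(i)}\|_\infty$. By Lemma~\ref{lem:pert}, this residual has norm at most $cn^2\varepsilon m_i$. The sign of $f^{(i)}$ plays no role in~\eqref{eq:event}. Choosing it suitably, \eqref{eq:res} and~\eqref{eq:loo} give
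\[
\|\tilde f-f^{(i)}\|_2\le c\varepsilon m_i,\qquad\|H\tilde f-H^{(i)}f^{(i)}\|_2\le cn\varepsilon m_i .
\]
Thus $m_i\le m+c\varepsilon m_i$, so $m_i\le2m$. Combining the last display with~\eqref{eq:event} and the Cauchy-Schwarz inequality yields
\[
|E_i\tilde f|\le cn\varepsilon m,\qquad|E_iH\tilde f|\le cn^2\varepsilon m\qquad\text{for all }i.
\]
The first bound gives $m\le2\|\tilde f\|_\infty+c\varepsilon m$, so $m\le4\|\tilde f\|_\infty$. The second bound and~\eqref{eq:row} then give $\|(\tilde S-S)\tilde f\|_\infty\le cn^2\varepsilon\|\tilde f\|_\infty$. To conclude, we use the identity
\[
\tfrac13D(\tilde f-f)=S(\tilde f-f)+(\tilde S-S)\tilde f+(\tfrac13D-\tilde\theta\tilde D)\tilde f .
\]
The rows of $S$ have Euclidean norm at most $2n^{3/2}$, and the last matrix is diagonal with norm at most $cn^2\varepsilon$. Hence $\|\tilde f-f\|_\infty\le c\varepsilon/\sqrt n+c\varepsilon\|\tilde f\|_\infty$. The lemma follows from $\|\tilde f\|_\infty\le2/\sqrt n+\|\tilde f-f\|_\infty$.
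\end{proof}

\subsection{Step 4: Bounding the displacement}
\begin{proof}[Proof of Theorem~\ref{th:serial}]
Consecutive entries of $f$ differ by at least $n^{-3/2}$. By Lemma~\ref{lem:linf}, sorting $\tilde f$ only inverts pairs with $|i-j|\le c\varepsilon n$. By~\eqref{eq:inv}, the resulting ranking has maximum displacement at most $c\varepsilon n=c\sqrt{nL\log n}$. It also has at most $n^2/16$ inverted pairs.

It remains to check that the algorithm picks this orientation, which happens if $U(\sigma)=\sum_{\sigma_i>\sigma_j}Y_{ij}$ is positive at this ranking. Since $\varepsilon$ is small we have $n\ge4$, so a fixed $\sigma$ with at most $n^2/16$ inverted pairs has $\Expect U(\sigma)\ge\beta n^2/4$. Bernstein's inequality gives $\Prob(U(\sigma)\le0)\le\exp(-n^2/(22L))=n^{-n/(22\varepsilon^2)}$. A union bound over at most $n^n$ rankings costs probability less than $1/n$.
\end{proof}

\section{Hierarchical Ranking}\label{s:split}
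In this section we prove Theorem~\ref{th:split}. SplitRank ranks two random halves recursively, locates each item in the opposite half, and merges the results. To locate an item, it looks for a position around which wins and losses balance, using windows of decreasing width. Both algorithms use an absolute integer constant $R\ge8$, fixed at the end of the proof. Until then, $c$ does not depend on $R$, and $c_R$ depends on $R$ only.

\begin{algorithm}[ht]
\caption{\bf (Locate)}\label{alg:locate}
\begin{algorithmic}[1]
\REQUIRE A ranking $\sigma$ of $m\ge4R$ reference items, the comparisons $y_j$ of a new item with them, and a guess $u^0$.
\STATE Set $z_{\sigma_j}=y_j$, and extend $z$ to $\mathbb Z$ by $z_{k+m}=-z_k$. Let $T_s(v)=\sum_{k=v-Rs+1}^{v+Rs}z_k$.
\STATE Let $s_0$ be the largest power of two with $Rs_0\le m/4$, and let $u$ be the multiple of $s_0$ nearest to $u^0$.
\STATE For $s=s_0,s_0/2,\ldots,1$, replace $u$ by the point $v\in\{u,u\pm s,u\pm2s\}$ that minimizes $|T_s(v)|$.
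\ENSURE The point $h$ of $[0,m]$ nearest to $u$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\bf (SplitRank)}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE The comparisons among a set of $n$ items.
\STATE Let $\kappa$ be the ranking by point scores within this set. If $n<48R$, return $\kappa$.
\STATE Split the items uniformly at random into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Run SplitRank on each half.
\STATE For each item $i$, let $h_i$ be the output of Locate on the opposite half, with guess $\kappa_i/2$.
\STATE Sort each half by $h_i$, and let $\tau_i$ be the resulting rank of $i$ in its own half.
\ENSURE The ranking obtained by sorting $h_i+\tau_i$.
\end{algorithmic}
\end{algorithm}

Inserting items into an approximately sorted random sample appears in \citep{BM08,GLLP25}, and shrinking windows appear in \citep{GLLP17}. \citet{MWR18} also reduce variance by restricting scores to nearby items. Our analysis rests on one observation: a window sum is unaffected by errors in the reference ranking, unless these errors are comparable to the width of the window. Locate therefore divides the error of the reference by a large factor, while merging multiplies it by a fixed one. The sign change in the definition of $z$ removes boundary effects.

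We measure errors in the norm $\|X\|_\psi=\inf\{t>0:\Expect e^{|X|/t}\le2\}$. If $\|X\|_\psi\le t$, then $\Prob(|X|\ge x)\le2e^{-x/t}$. We start with a technical lemma going in the other direction.

\begin{lemma}\label{lem:count}
Let $A_1,A_2,\ldots$ be arbitrary events with $\Prob(A_d)\le be^{-d/t}$. The number $X$ of these events that occur satisfies $\|X\|_\psi\le(b+1)t$. In particular, this bound holds for any nonnegative integer variable with $\Prob(X\ge d)\le be^{-d/t}$ for all $d\ge1$.
\end{lemma}
\begin{proof}
Let $t'=(b+1)t$. The increments of $d\mapsto e^{d/t'}$ are increasing, so $e^{X/t'}-1\le\sum_d(e^{d/t'}-e^{(d-1)/t'})\ones_{A_d}$. The right side has mean at most $\frac b{t'}\int_0^\infty e^{x/t'-x/t}dx=1$.
\end{proof}

\subsection{Step 1: Locating one item}
\begin{lemma}\label{lem:locate}
Label the reference items $1,\ldots,m$ in their true order, and suppose the new item lies above exactly $a$ of them. Suppose $\sigma$ is independent of $y$ and $\|\sigma_j-j\|_\psi\le M$ for all $j$, where $M\ge1$. Then there is a function $X$ of $(\sigma,y)$ with
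\[
\|X\|_\psi\le c\Big(\frac M{\sqrt R}+RL\Big)
\]
such that $|h-a|\le X$ for every guess satisfying $|u^0-a|\le m/(8R)$.
\end{lemma}
\begin{proof}
Call a scale $s$ \emph{good} if
\[
\Big|\frac{T_s(v)}{2\beta}-(a-v)\Big|\le\frac s4\qquad\text{for all multiples $v$ of $s$ with $|v-a|\le4s$.}
\]
Suppose a good scale starts with $|u-a|\le2s$. All five candidates are multiples of $s$ within $4s$ of $a$, and one of them is within $s/2$ of $a$. The minimizer is thus within $s/2+2(s/4)=s$ of $a$, which is the starting condition for the next scale. The first scale meets this condition because $s_0>m/(8R)$. Let $s^*$ be the largest bad scale, with $s^*=1$ if there is none. Scale $s$ moves $u$ by at most $2s$, so $|h-a|\le2s^*+4s^*$. We take $X=6s^*$.

\emph{Bias of a window sum.} Fix $s$ and $v$ with $|v-a|\le4s$, and let $W=Rs$. Then $|v-a|\le W/2$ and $4W\le m$. Extend $\sigma$ and $y$ to $\mathbb Z$ by $\sigma_{j+m}=\sigma_j+m$ and $y_{j+m}=-y_j$. We have $T_s(v)=\sum_{j\in\mathcal J}y_j$, where
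\[
\mathcal J=\{j\in\mathbb Z:v-W<\sigma_j\le v+W\}
\]
consists of $2W$ indices that are distinct modulo $m$. Moreover, $\Expect y_j=\beta$ for $a-m<j\le a$, and $\Expect y_j=-\beta$ for $a<j\le a+m$.

For all integers $a$ and $k$,
\[
\#\{j\le a:\sigma_j>k\}-\#\{j>a:\sigma_j\le k\}=a-k .
\]
Indeed, both sets are empty for $a=k=0$, and the two sides change by the same amount when $a$ or $k$ increases by one. Taking $k=v-W$ gives $\#\{j\in\mathcal J:j\le a\}=a-v+W+N_1-N_2$, where
\[
N_1=\#\{j>a:\sigma_j\le v-W\},\qquad N_2=\#\{j\le a:\sigma_j>v+W\}.
\]
With $N_3=\#\{j\in\mathcal J:|j-a|\ge m\}$, it follows that
\[
\Big|\frac{\Expect[T_s(v)\mid\sigma]}{2\beta}-(a-v)\Big|\le N_1+N_2+N_3 .
\]
The three sets counted here are disjoint. In the first two, $|\sigma_j-j|\ge|j-a|+W/2$. In the third, $|\sigma_j-j|\ge|j-a|-3W/2\ge(|j-a|+W)/2$. Hence $N_1+N_2+N_3$ is at most
\[
N=\#\{j\in\mathbb Z:|\sigma_j-j|\ge(|j-a|+W)/2\},
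\]
which does not depend on $v$. By assumption, $\Expect N\le\sum_j2e^{-(|j-a|+W)/(2M)}\le10Me^{-W/(2M)}$.

\emph{Probability of a bad scale.} Given $\sigma$, the sum $T_s(v)$ has $2W$ independent terms of variance at most $q$. By Bernstein's inequality, it deviates from its mean by more than $\beta s/4$ with probability at most $2e^{-s/(80RL)}$. There are at most nine values of $v$ to consider. Applying Markov's inequality to the event $N>s/8$, we get
\[
\Prob(s\text{ is bad})\le\frac{80M}se^{-Rs/(2M)}+18e^{-s/(80RL)} .
\]
Let $t=M/\sqrt R+80RL$. For $s\ge t$, the first term is at most
\[
80\sqrt R\,e^{-\sqrt Rs/(2t)}\le80\sqrt R\,e^{1-\sqrt R/2}e^{-s/t}\le160e^{-s/t},
\]
and the second is at most $18e^{-s/t}$. Summing over powers of two gives $\Prob(s^*\ge d)\le300e^{-d/t}$ for $d\ge t$. This bound is trivial for $d<t$, and Lemma~\ref{lem:count} concludes the proof.
\end{proof}

\subsection{Step 2: Initial guesses and merging}
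Consider a call to SplitRank on $n\ge48R$ items, labeled in their true order. Let $a_i$ be the number of items below $i$ in the opposite half, so that $i-a_i$ is the true rank of $i$ in its own half. If $A$ is either half and $U$ is a fixed nonempty set of items, Hoeffding's inequality gives
\begin{equation}\label{eq:hyper}
\Prob\Big(\big||U\cap A|-|U|/2\big|\ge x+\tfrac12\Big)\le2e^{-2x^2/|U|}.
\end{equation}
This event is the same for both halves.

\begin{lemma}\label{lem:guess}
The event $B_i=\{|\kappa_i/2-a_i|>n/(24R)\}$ satisfies $\|n\ones_{B_i}\|_\psi\le c_RL$.
\end{lemma}
\begin{proof}
Let $\delta=1/(24R)$. For $j=i+d$, the difference $w_j-w_i$ is a sum of independent terms bounded by $2$, with mean $2\beta d$ and variance at most $2nq$. By Bernstein's inequality, $\Prob(w_j\le w_i)\le e^{-d^2/(3nL)}$. If $|\kappa_i-i|>\delta n$, then by~\eqref{eq:inv} more than $\delta n/2$ items at distance more than $\delta n/2$ are inverted with $i$. By Markov's inequality, this has probability at most $(2/\delta)e^{-\delta^2n/(12L)}$.

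Next, \eqref{eq:hyper} with $U=\{1,\ldots,i\}$ and $x=\delta n/4\ge1/2$ gives $\Prob(|a_i-i/2|>\delta n/2)\le2e^{-\delta^2n/8}$. Since $L\ge1$, we get $\Prob(B_i)\le c_Re^{-n/(c_RL)}$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{lemma}\label{lem:merge}
If $\|h_i-a_i\|_\psi\le M'$ for all $i$, where $M'\ge1$, then the output satisfies $\|\hat\pi_i-i\|_\psi\le cM'$ for all $i$.
\end{lemma}
\begin{proof}
Let $j=i+d$ with $d\ge1$. By~\eqref{eq:hyper}, both halves contain at least $d/4$ items of $\{i+1,\ldots,j\}$, except with probability $2e^{-d/32}$ (this is trivial for $d<4$). Suppose this holds, and that $i,j$ lie in the same half with $h_j\le h_i$. Then $a_j-a_i\ge d/4$, so one of $|h_i-a_i|$ and $|h_j-a_j|$ is at least $d/8$. Therefore
\[
\Prob(i,j\text{ lie in the same half and are inverted by }\tau)\le6e^{-d/(32M')} .
\]
Apply~\eqref{eq:inv} within the half of $i$, and Lemma~\ref{lem:count} on each side of $i$. This gives $\|\tau_i-(i-a_i)\|_\psi\le cM'$, hence $\|h_i+\tau_i-i\|_\psi\le cM'$.

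The final sort can invert two items at distance $d$ only if one of these last errors is at least $d/2$. This has probability at most $4e^{-d/(cM')}$. A second use of~\eqref{eq:inv} and Lemma~\ref{lem:count} gives the result.
\end{proof}

\subsection{Step 3: Closing the recursion}
\begin{proof}[Proof of Theorem~\ref{th:split}]
Suppose that on fewer than $n$ items all errors have $\psi$-norm at most $M$, where $M\ge1$, and let $n\ge48R$. Given the split, the ranking of each half is independent of the comparisons between the halves. Lemma~\ref{lem:locate} thus applies conditionally to each item $i$. It provides a variable $X_i$ whose norm bound holds for every split, hence also unconditionally. Each half has $m\ge n/3$ items, so $|h_i-a_i|\le X_i+n\ones_{B_i}$. By Lemmas~\ref{lem:guess} and~\ref{lem:merge},
\[
\|\hat\pi_i-i\|_\psi\le\frac{c_1M}{\sqrt R}+c_RL,
\]
where $c_1$ does not depend on $R$. Fix $R\ge\max(8,4c_1^2)$, and take $M=c_0L$ with $c_0=\max(2c_R,96R)$. The right side is then at most $M$. For $n<48R$, all errors are below $48R$, so their norms are also at most $M$. The tail bound follows by induction. A union bound and an integration give its two consequences.

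Using partial sums of $z$, Locate runs in time $O(m)$. A call on $n$ items therefore costs $O(n^2)$ besides its two recursive calls, and $O(n^2)$ in total.
\end{proof}

\section{Reaching the Optimal Constant}\label{s:sharp}
In this section we prove Theorem~\ref{th:sharp}(i). Constants may now depend on $I_0$, we take $n$ large enough, and w.h.p.\ means with probability $1-o(1)$. By~\eqref{eq:IL},
\begin{equation}\label{eq:large}
\Delta\ge\Delta/L\ge c\log n .
\end{equation}

\subsection{Sketch of the proof}
Fix an item $i$, and let $V_k$ be the set of the $k$ lowest items other than $i$. Define the \emph{profile}
\[
F_i(k)=\sum_{j\in V_k}Y_{ij},\qquad0\le k\le n-1.
\]
For $p<1$, this is an increasing affine function of the log-likelihood that $i$ lies above exactly $k$ items, when the order of the others is known. We extend $F_i$ to $\cK=\{-\Delta-1,\ldots,n+\Delta\}$ linearly, with slope $\beta$ to the left of $0$ and slope $-\beta$ to the right of $n-1$. Starting from the true position $k=i-1$ and moving away in either direction, the steps of $F_i$ are all independent, and each is either a copy of $-Z$ or the constant $-\beta$.

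CenterRank estimates $F_i$ and covers its highest values by an interval of radius $\Delta$. It returns the center of this interval instead of the maximizer of the profile, which is the source of the factor $2$ in $\Delta^*$. This rule is in the spirit of the fixed-width interval estimates of \citet{Hub68}. Refining a leave-one-out initial estimate to reach an optimal exponent follows \citet{GMZZ17}, who did so for community detection.
\begin{itemize}
\item \textbf{Step 1.} Estimate all profiles up to $o(\beta\Delta)$.
\item \textbf{Step 2.} Show that every item is located within $\Delta$ of its position.
\item \textbf{Step 3.} Show that most items are located within $o(\Delta)$, so that the final sort adds only $o(\Delta)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\bf (CenterRank)}\label{alg:center}
\begin{algorithmic}[1]
\REQUIRE The comparisons $Y$ and an integer $1\le\Delta\le n$.
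\STATE Set $\xi=(\log n)^{1/6}$, $W=\lceil\xi\Delta\rceil$ and $\hat\beta=\sum_i|w_i|/\lfloor n^2/2\rfloor$.
\FOR{each item $i$}
\STATE Run SplitRank on the other $n-1$ items, and call the result $\sigma$.
\STATE For $k=0,\ldots,n-1$, let $B_k=\{j:k-W<\sigma_j\le k+W\}$. Let $\hat V_k$ consist of the items with $\sigma_j\le k-W$ and of the $\min(k,W)$ items $j\in B_k$ with the lowest local scores $\sum_{l\in B_k}Y_{jl}$.
\STATE Set $\hat F_i(k)=\sum_{j\in\hat V_k}Y_{ij}$, and extend it to $\cK$ with slope $\hat\beta$ on the left and $-\hat\beta$ on the right.
\STATE Let $h_i$ minimize $\Phi_i(v)=\max\{\hat F_i(k):k\in\cK,\ |k-v|>\Delta\}$ over $v\in\cK$.
\ENDFOR
\ENSURE The ranking obtained by sorting $h_i$.
\end{algorithmic}
\end{algorithm}

The local scores can be updated in time $O(n)$ when $k$ increases by one. With linear time selection, each item costs $O(n^2)$, and the total time is $O(n^3)$.

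\subsection{Step 1: Estimating the profiles}
We first show that the sets $\hat V_k$, which have exactly $k$ elements, are nearly correct.

\begin{lemma}\label{lem:cuts}
Let $m=\lceil\Delta/\xi\rceil$. For each $i$, with probability at least $1-2n^{-3}$, we have $|\hat V_k\setminus V_k|<m$ for all $k$.
\end{lemma}
\begin{proof}
Relabel the other items $1,\ldots,n-1$ in their true order. By Theorem~\ref{th:split} and~\eqref{eq:large}, $\max_j|\sigma_j-j|\le W$ except with probability $2ne^{-c\xi\log n}\le n^{-3}$. On this event $B_k\subset(k-2W,k+2W]$, and $V_k$ consists of the items with $\sigma_j\le k-W$ and of the $\min(k,W)$ truly lowest items of $B_k$.

If $|\hat V_k\setminus V_k|\ge m$, we can thus pick $U\subset V_k\setminus\hat V_k$ and $U'\subset\hat V_k\setminus V_k$, both of size $m$ and contained in $B=B_k$. Every item of $U$ is below every item of $U'$, and yet
\begin{equation}\label{eq:swap}
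\sum_{j\in U'}\sum_{l\in B}Y_{jl}-\sum_{j\in U}\sum_{l\in B}Y_{jl}\le0 .
\end{equation}
Now fix a deterministic triple $(B,U,U')$ of this form, with $|B|\le2W$. Expected local scores increase by $2\beta$ from one item of $B$ to the next, so the left side of~\eqref{eq:swap} has mean at least $2\beta m^2$. It combines at most $4mW$ independent comparisons, with coefficients bounded by $2$. By Bernstein's inequality, \eqref{eq:swap} has probability at most $\exp(-m^3/(10WL))$. By~\eqref{eq:large},
\[
\frac{m^3}{WL}\ge\frac{W\Delta}{4\xi^5L}\ge c\xi W .
\]
There are at most $n4^{4W}$ choices of $k$ and of a triple inside $(k-2W,k+2W]$. Since $\xi\to\infty$ and $W\ge c\log n$, we have $n4^{4W}e^{-c\xi W}\le n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:profile}
For every fixed $\delta>0$, w.h.p.\ $|\hat F_i(k)-F_i(k)|\le\delta\beta\Delta$ for all $i$ and all $k\in\cK$.
\end{lemma}
\begin{proof}
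The sets $\hat V_k$ built for item $i$ are independent of the comparisons involving $i$. Condition on these sets, and suppose they satisfy the conclusion of Lemma~\ref{lem:cuts}. For $0\le k\le n-1$, the difference $\hat F_i(k)-F_i(k)$ is then a sum of at most $2m$ independent copies of $Z$ or $-Z$. For a constant $b\ge1$ and $\lambda=b\gamma$,
\[
\Expect e^{\pm\lambda Z}\le1+q(\cosh\lambda-1+\gamma\sinh\lambda)\le\exp(2b^2e^b/L).
\]
Since $\gamma\beta=1/L$, the difference exceeds $\delta\beta\Delta$ in absolute value with probability at most
\[
2\exp\big(-(b\delta\Delta-4b^2e^bm)/L\big).
\]
We have $m=o(\Delta)$, so by~\eqref{eq:large} this is at most $n^{-3}$ if $b$ is a large enough constant. We then take a union bound over $i$ and $k$.

The two profiles agree at $k=0$ and $k=n-1$. Outside this range they differ by at most $|\hat\beta-\beta|(\Delta+1)$. The score $w_i$ has mean $\beta(2i-n-1)$ and variance at most $nq$, and $\sum_i|2i-n-1|=\lfloor n^2/2\rfloor$. Hence $\Expect|\hat\beta-\beta|\le3\sqrt{q/n}=3\beta\sqrt{L/n}$. This is $o(\beta)$ by~\eqref{eq:large} and $\Delta\le n$, and Markov's inequality concludes the proof.
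\end{proof}

\subsection{Step 2: Locating every item}
\begin{lemma}\label{lem:all}
W.h.p.\ $|h_i-(i-1)|\le\Delta$ for all $i$.
\end{lemma}
\begin{proof}
The function $\varphi(\lambda)=\Expect e^{-\lambda Z}$ has infimum $e^{-I}$, reached at the point $\lambda^*\in(0,\infty]$ with $\tanh\lambda^*=\gamma$. Since $\lambda^*$ may be unbounded, we set $\lambda=\min(\lambda^*,b)$ for a constant $b\ge1$, and let $J=-\log\varphi(\lambda)\le I$.

If $\lambda^*\le b$, then $J=I$. Otherwise $\gamma^2>1/2$, so $q\le4I$ by~\eqref{eq:IL}. In that case we also have $(1-p)e^b\le pe^{-b}$, hence
\[
\varphi(b)\le1-q+2qe^{-b}\le e^{-I}\big(1+8Ie^{I_0-b}\big).
\]
We can therefore fix $b$, depending only on $I_0$ and $\eta$, so that $J\ge(1-\eta/8)I$ in both cases. Note that $\lambda\le\sinh\lambda\le\gamma e^b$. Let $\delta=\eta e^{-b}/32$ and $t=2\delta\beta\Delta$. By~\eqref{eq:IL}, $\lambda t\le2\delta e^b\Delta/L\le\eta I\Delta/8$.

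Fix $i$ and let $a=i-1$. Let $X_\pm$ be the largest $d\ge0$ such that $a\pm d\in\cK$ and $F_i(a\pm d)\ge F_i(a)-t$. These two variables are independent. By Jensen's inequality $e^{-\lambda\beta}\le\varphi(\lambda)$, so
\[
d\mapsto\exp\big(\lambda(F_i(a\pm d)-F_i(a))+Jd\big)
\]
is a supermartingale. Ville's inequality gives $\Prob(X_\pm\ge x)\le e^{\lambda t-Jx}$ for all $x\ge0$. Each variable $JX_\pm-\lambda t$ is thus stochastically dominated by a standard exponential variable. It follows that
\[
\Prob(X_-+X_+>2\Delta)\le(1+y)e^{-y},\qquad y=2J\Delta-2\lambda t.
\]
Here $y\ge(1-\eta/4)2I\Delta\ge(1+\eta/2)\log n$, so this probability is $o(1/n)$.

Hence w.h.p.\ $X_-+X_+\le2\Delta$ for every item, and the conclusion of Lemma~\ref{lem:profile} holds for our choice of $\delta$. On this event, let $v$ be an integer nearest to the midpoint of $[a-X_-,a+X_+]$. Every $k\in\cK$ with $|k-v|>\Delta$ lies outside this interval. It therefore has $F_i(k)<F_i(a)-t$, and so $\hat F_i(k)<\hat F_i(a)$. Thus $\Phi_i(v)<\hat F_i(a)$. Any $v'$ with $|v'-a|>\Delta$ has $\Phi_i(v')\ge\hat F_i(a)$, so it cannot be the minimizer.
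\end{proof}

\subsection{Step 3: From locations to a ranking}
On its own, Lemma~\ref{lem:all} only gives displacement $2\Delta$ after sorting. To remove this factor, set $\delta=\eta/9$. Call item $i$ \emph{regular} if, with $a=i-1$,
\[
\big|F_i(k)-F_i(a)+\beta|k-a|\big|\le\delta\beta(\Delta+|k-a|)\qquad\text{for all }k\in\cK .
\]

\begin{lemma}\label{lem:regular}
W.h.p.\ every set of at most $2\Delta$ consecutive items contains at most $\delta\Delta$ irregular items.
\end{lemma}
\begin{proof}
Let $\lambda=\delta\gamma\le1/2$. A centered step $X$ of $F_i$ has $|X|\le2$ and variance at most $q$, so $\Expect e^{\pm\lambda X}\le e^{q\lambda^2}=e^{\lambda\delta\beta}$. Apply Ville's inequality for both signs and on both sides of $a$. This shows that each item is irregular with probability at most $\omega=4e^{-\delta^2\Delta/L}=o(1)$.

The regularity of $i$ depends only on the comparisons involving $i$, and each comparison involves two items. By Finner's inequality, $k$ given items are all irregular with probability at most $\omega^{k/2}$. The lemma therefore fails with probability at most $n2^{2\Delta}\omega^{\delta\Delta/2}$, which is $o(1)$ by~\eqref{eq:large}.
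\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
We work on the events of Lemmas~\ref{lem:profile}, \ref{lem:all} and~\ref{lem:regular}, with $\delta=\eta/9$ in Lemma~\ref{lem:profile}. Let $i$ be regular, $a=i-1$ and $x=|h_i-a|\le\Delta$. We have
\[
\Phi_i(a)\le F_i(a)-(1-\delta)\beta(\Delta+1)+2\delta\beta\Delta .
\]
There is a point $k\in\cK$ with $|k-h_i|=\Delta+1$ and $|k-a|=\Delta+1-x$, so
\[
\Phi_i(h_i)\ge\hat F_i(k)\ge F_i(a)-(1+\delta)\beta(\Delta+1-x)-2\delta\beta\Delta .
\]
Since $\Phi_i(h_i)\le\Phi_i(a)$, we get $x\le2\delta(\Delta+1)+4\delta\Delta\le8\delta\Delta$.

Now let $i$ be any item, and let $j>i$ satisfy $h_j\le h_i$. Then $j-i\le2\Delta$ by Lemma~\ref{lem:all}, and $j-i\le\Delta+8\delta\Delta$ if $j$ is regular. By Lemma~\ref{lem:regular}, there are at most $(1+9\delta)\Delta=(1+\eta)\Delta$ such items $j$. The same count holds for items $j<i$ with $h_j\ge h_i$, and~\eqref{eq:inv} concludes the proof.
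\end{proof}

\section{Lower Bounds}\label{s:lower}
We now show that these guarantees cannot be improved. Both lower bounds come from the difficulty of detecting that a single item has been moved by $2\Delta+1$ places.

\begin{proposition}\label{prop:lower}
Suppose $I<\infty$ and $\pi$ is uniformly random. Let $\Delta\ge0$ be an integer with $s=2\Delta+1<n$, and set $\rho_0=\exp\big(-sI-\sqrt{2s(e^I-1)}\big)$. For every estimator $\hat\pi$ and every item $i$,
\[
\Prob(|\hat\pi_i-\pi_i|>\Delta)\ge\frac{(n-s)\rho_0}{2n}\qquad\text{and}\qquad\Prob(\|\hat\pi-\pi\|_\infty\le\Delta)\le\frac6{(n-s)\rho_0}.
\]
\end{proposition}
\begin{proof}
By conditioning on its internal randomness, we may assume that $\hat\pi$ is a function of $Y$. Let $P_\pi$ be the law of $Y$ given $\pi$. If $\pi_i\le n-s$, let $\pi^i$ be the ranking in which $i$ moves up by $s$ places and the $s$ items it passes move down by one. This reverses exactly $s$ pairs. With $P$ and $Q$ the laws of $Z$ and $-Z$, we therefore have
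\[
\rho:=\sum_y\min\big(P_\pi(y),P_{\pi^i}(y)\big)=\sum_{z\in\{-1,0,1\}^s}\min\big(P^{\otimes s}(z),Q^{\otimes s}(z)\big).
\]

We first check that $\rho\ge\rho_0$. If $p=1$, then $\rho=(1-q)^s=e^{-sI}$. Otherwise, let $\tanh\lambda^*=\gamma$, so that $P(z)=e^{2\lambda^*z}Q(z)$. The measure $\nu=e^I\sqrt{PQ}$ is a symmetric probability law with variance $v=qe^I/\cosh\lambda^*$. By Jensen's inequality,
\[
\rho=e^{-sI}\,\Expect_{\nu^{\otimes s}}\exp\big(-\lambda^*|z_1+\cdots+z_s|\big)\ge\exp\big(-sI-\lambda^*\sqrt{sv}\big).
\]
Since $(\lambda^*)^2\le2(\cosh\lambda^*-1)$, we have $(\lambda^*)^2v\le2qe^I(1-\sqrt{1-\gamma^2})=2(e^I-1)$, as required.

No estimate is within $\Delta$ of both $\pi_i$ and $\pi_i+s$. The probabilities of an error larger than $\Delta$ on item $i$ under $P_\pi$ and under $P_{\pi^i}$ thus add up to at least $\rho$. The map $\pi\mapsto\pi^i$ is injective, and is defined on a fraction $(n-s)/n$ of all rankings. Averaging over $\pi$ gives the first bound.

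For the second bound, let
\[
X=\sum_{i:\pi_i\le n-s}\min\Big(1,\frac{P_{\pi^i}(Y)}{P_\pi(Y)}\Big),\qquad u=(n-s)\rho .
\]
Term $i$ depends only on pairs whose lower item is $i$. Given $\pi$, the terms are thus independent, with values in $[0,1]$ and mean $\rho$. By Chebyshev's inequality, $\Prob(X<u/2)\le4/u$.

Next, fix $y$ and consider the pairs $(\pi,i)$ with $\|\hat\pi(y)-\pi\|_\infty\le\Delta$ and $\pi_i\le n-s$. On these pairs, the map $(\pi,i)\mapsto\pi^i$ is injective, because $i$ is the only item $j$ with $\pi^i_j-\hat\pi_j(y)>\Delta$. Therefore
\[
\Expect\big[X\ones_{\|\hat\pi-\pi\|_\infty\le\Delta}\big]\le\frac1{n!}\sum_y\sum_{\pi'}P_{\pi'}(y)=1 .
\]
By Markov's inequality, $\Prob(\|\hat\pi-\pi\|_\infty\le\Delta)\le4/u+2/u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
We have $n-s\ge\eta n-1$ and $sI\le(1-\eta)\log n+I_0$. Also $s(e^I-1)\le e^{I_0}sI=O(\log n)$. Hence $(n-s)\rho_0\ge n^{\eta-o(1)}$, and the second bound of Proposition~\ref{prop:lower} tends to zero.
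\end{proof}

The first bound of Proposition~\ref{prop:lower} matches Theorem~\ref{th:split}. Indeed, let $I\le I_0$, $n\ge4$ and $\Delta\le n/4$. With~\eqref{eq:IL}, it gives $\Prob(|\hat\pi_i-\pi_i|>\Delta)\ge ce^{-c'\Delta/L}$, where $c$ and $c'$ depend only on $I_0$. Taking $\Delta=\lfloor\min(L,n/4)\rfloor$ shows that every ranking estimator has $\Expect\|\hat\pi-\pi\|_1\ge cn\min(L,n)$, in agreement with \citet{MWR18}.

\section{Conclusion}
We have shown that SerialRank controls the maximum displacement at the sampling rate conjectured by \citet{FdV16}, with a single logarithmic factor. We then obtained the optimal order of error on every item in quadratic time, and the optimal maximum displacement $(1+o(1))\log n/(2I)$ in cubic time.

Several questions remain. We do not know the leading constant for the Kendall distance. We also do not know whether the $n$ leave-one-out runs in CenterRank can be replaced by a single one. Finally, our algorithms rely on all pairs having the same error probability, and it would be interesting to reach the same rates efficiently when only an upper bound on these probabilities is assumed.

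\section{Appendix}
We collect here the standard inequalities used in the proofs.

\textbf{Bernstein's inequality.} Let $X_k$ be independent centered variables with $|X_k|\le b$ and total variance at most $v$. For $t>0$,
\[
\Prob\Big(\sum_kX_k\ge t\Big)\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
Now let $X_k$ be independent centered $n\times n$ matrices with $\|X_k\|_2\le b$, and suppose $\sum_k\Expect X_kX_k^T$ and $\sum_k\Expect X_k^TX_k$ have norm at most $v$. Then $\Prob(\|\sum_kX_k\|_2\ge t)$ is at most $2n$ times the same bound \citep[Th.\,1.6]{Tro12}.

\textbf{Hoeffding's inequality.} If $X$ is the number of marked elements among $k$ draws without replacement from a finite set, then $\Prob(|X-\Expect X|\ge x)\le2e^{-2x^2/k}$ for $x\ge0$ \citep{Hoe63}.

\textbf{Ville's inequality.} A nonnegative supermartingale $(M_d)$ with $M_0=1$ satisfies $\Prob(\sup_dM_d\ge x)\le1/x$ for $x>0$.

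\textbf{Finner's inequality.} Suppose each of the events $A_1,\ldots,A_k$ is determined by a subset of a finite family of independent variables, and each variable belongs to at most two of these subsets. Then $\Prob(\bigcap_jA_j)\le\prod_j\Prob(A_j)^{1/2}$ \citep{Fin92}.

\textbf{Weyl's inequality.} The $j$-th largest eigenvalues of two symmetric matrices $A$ and $A'$ differ by at most $\|A-A'\|_2$.

\end{document}
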